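# Equilibrium Can Look Like Descent: An Obstruction to Slow Step Size Adaptation in Non–Elitist Strategies

Claude

*Autonomous unpublished manuscript*

Abstract— **For every fixed population size we construct a smooth strongly convex function, in very high dimension, on which a non–elitist evolution strategy with isotropic Gaussian mutations of constant size behaves in equilibrium almost as it does on a linear slope. This obstructs log–normal self–adaptation, the mutation length rule, and all rules based on the ranking of finitely many generations. If such a rule has positive step size drift on linear functions, then on a suitable function of this kind the strategy diverges geometrically, almost surely and from every start, for all sufficiently small learning rates. In particular, for every $\lambda\ge3$ and every sufficiently large dimension $n$, the self–adaptive $(1,\lambda)$–ES with $\tau=1/\sqrt n$ diverges on some smooth strongly convex function.**

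KeyWords— **non–elitist evolution strategy, self–adaptation, divergence, strong convexity, martingale theory**

## I. Introduction

An evolution strategy (ES) must reduce its step size as it approaches an optimum, and it must infer from its own samples when to do so. For elitist strategies this is well understood. The $(1+1)$–ES with a success rule converges linearly on every strongly convex function that is *smooth*, i.e., has a Lipschitz gradient [1].

A non–elitist strategy may lose what it has gained. Rudolph [2] gave martingale conditions for convergence and verified them for a $(1,\lambda)$–ES on the sphere function, with a step length proportional to the norm of the gradient. He left open the analysis of self–adaptation [3], which has to learn this quantity during the run.

Self–adaptation was subsequently studied on the sphere and similar models by approximations [4], and by Lyapunov functions and Markov chains whose decisive inequalities were checked numerically [5][6]. A basic requirement on a step size rule is that it increase the step size on linear functions [7]. Under this condition Touré, Auger and Hansen [8] proved that strategies with rules based on the lengths of the selected mutations have an exact exponential rate on continuously differentiable scaling–invariant functions. Their proof does not determine the sign of the rate. Gissler [9] obtained the sign, and thus convergence, for one such rule on convex quadratics, with strong damping and a small learning rate for the mean. He also transferred this result to neighborhoods of nondegenerate minima.

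This suggests the following question. Given a sufficiently large population and a sufficiently cautious step size rule, does a non–elitist strategy converge on every smooth strongly convex function, as the elitist one does?

For three families of rules we show that the answer is no, if the population size is fixed before the function is chosen. The reason does not lie in a particular rule. There are functions on which the strategy with *constant* step size, after it has reached equilibrium and makes no progress at all, sees almost the same rankings and the same mean squared mutation lengths as on an endless linear slope. A slow rule therefore acts as it would on that slope. If it enlarges the step size there, the strategy diverges. If it reduces the step size there, the strategy can stop prematurely. Exactly neutral rules are not covered.

Section II contains definitions and tools. Section III derives divergence from a condition on the objective function, and section IV constructs functions that satisfy it. The main results are Theorem 3 and Corollary 1. Their limits are discussed in section V.

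## II. Basic Definitions and Results

We write $|\cdot|$ for the Euclidean norm, $z$ for a standard normal vector and $\Phi$ for the standard normal distribution function. Fix integers $\lambda\ge2$ and $h\ge1$, and weights $w_1\ge\dots\ge w_\lambda\ge0$ with sum one and $w_1>w_\lambda$. The case $w_1=1$ is the $(1,\lambda)$–ES.

```
choose x_0 in R^n and σ_0 > 0
for t = 0, 1, 2, ...
    x_{t,k} = x_t + σ_t exp(τ g_k) z_k      (k = 1, ..., λ)
    sort so that f(x_{t,1:λ}) ≤ ... ≤ f(x_{t,λ:λ})
    x_{t+1} = Σ_k w_k x_{t,k:λ}
    σ_{t+1} = σ_t Γ_t
```

The $g_k\in\mathbb R$ and $z_k\in\mathbb R^n$ are standard normal and are drawn independently in each generation. The history before generation $t$ is $\mathcal F_t$.

Let $O_t$ be the ranking, including ties, of all parents and offspring of generations $t-h+1,\dots,t$. Let $O^*$ be this ranking on a nonconstant linear function when $\tau=0$ and $\sigma_t$ is constant. Its law depends neither on that function nor on $n$. Put $\psi^*=\sum_kw_k\mathrm E[Z_{k:\lambda}^2]-1$, where the $Z_{k:\lambda}$ are the order statistics of $\lambda$ independent standard normal numbers.

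DEFINITION 1
A *rule* with learning rate $\eta>0$ and *linear drift* $\beta$ is one of the following. Here $b\in\mathbb R$ is a bias, usually zero.

(S) *Self–adaptation:* $\tau=\sqrt\eta$ and $\Gamma_t=e^{-\eta b}\sum_kw_ke^{\tau g_{k:\lambda}}$, with $\beta=\psi^*+(1-|w|^2)/2-b$.

(L) *Length rule:* $\tau=0$ and $\ln\Gamma_t=\eta\,(\sum_kw_k|z_{k:\lambda}|^2-n-b)$, with $\beta=\psi^*-b$.

(R) *Ranking rule:* $\tau=0$ and $\ln\Gamma_t=\eta\,\chi(O_t)$ for an arbitrary function $\chi$ with $|\chi|\le1$, with $\beta=\mathrm E[\chi(O^*)]$. For $t<h-1$ we set $\Gamma_t=1$. □

Rule (L) with $b=0$ is the xNES rule treated in [8]. An example of (R) is the success rule with target $p$. There $\chi$ is the fraction of offspring that beat their parent, minus $p$, so that $\beta=1/2-p$.

Our objective functions are squares of norms. Note that $N$ and $N^2$ produce the same rankings.

DEFINITION 2
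Let $N$ be a norm. The *constant chain* is the strategy on $N$ with $\tau=0$ and $\sigma_t\equiv1$. Its step is $\Delta=\sum_kw_kz_{k:\lambda}$ and its kernel is $Q$. For the chain started at $x$ put

$$\psi(x)=\mathrm E\sum_kw_k\big(|z_{k:\lambda}|^2-n\big),\qquad D(x)=|\psi(x)-\psi^*|+\sup_{|\chi|\le1}\big|\mathrm E\chi(O_{h-1})-\mathrm E\chi(O^*)\big| .$$

We call $N$ and $N^2$ *$\varepsilon$–linear in equilibrium* if $\int D\,d\pi<\varepsilon$ for every invariant distribution $\pi$ of $Q$. □

Two formulas describe selection in the constant chain. First, $\Delta$ is one of $\lambda!$ vectors, each distributed like $|w|z$. Hence

$$\mathrm E\,\varphi(\Delta)\le\lambda!\;\mathrm E\,\varphi(|w|z)\qquad\text{for }\varphi\ge0. \tag{1}$$

Second, let $F$ be the distribution function of $Y=N(x+z)$ for given $x$, and let $v_p$ be its $p$–quantile. The variable $U=F(Y)$ is uniform on $(0,1)$. An offspring with $U=p$ has expected weight $\Omega(p)=\sum_kw_k\binom{\lambda-1}{k-1}p^{k-1}(1-p)^{\lambda-k}$, and

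$$\omega(p):=-\lambda\Omega'(p)=\lambda(\lambda-1)\sum_{k<\lambda}(w_k-w_{k+1})\binom{\lambda-2}{k-1}p^{k-1}(1-p)^{\lambda-1-k}$$

is positive on $(0,1)$. Thus, whenever $\mathrm E\varphi(z)=0$,

$$\mathrm E\sum_kw_k\varphi(z_{k:\lambda})=\lambda\,\mathrm E[\Omega(U)\varphi(z)]=\int_0^1\omega(p)\,\mathrm E[\varphi(z);\,Y\le v_p]\,dp . \tag{2}$$

For a linear function the same calculation gives

$$\psi^*=\int_0^1\omega(p)\Theta(p)\,dp,\qquad\Theta(p)=-\Phi^{-1}(p)\,\Phi'(\Phi^{-1}(p)). \tag{3}$$

With $\Theta(0)=\Theta(1)=0$, the function $\Theta$ is continuous, antisymmetric about $1/2$ and positive on $(0,1/2)$. Comparing $\omega(p)$ with $\omega(1-p)$ shows that $\psi^*\ge0$ if $w_k=0$ for all $k>\lambda/2$, and that $\psi^*>0$ if $w_1=1$ and $\lambda\ge3$. Consequently,

$$\text{rule (S) has }\beta>0\text{ if }b=0,\ \lambda\ge3\text{ and }w_k=0\text{ for all }k>\lambda/2. \tag{4}$$

LEMMA 1

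(a) Let $(X_k)$ be a martingale with $X_0=0$ whose increments have second moments at most $C$. Then $X_k/k\to0$ a.s., and $P\{\exists k:|X_k|\ge a+ck\}\le C/(ac)$ for $a,c>0$.

(b) Let $Q$ be a Markov kernel on a compact metric space that maps continuous functions to continuous functions. If $\varphi$ is continuous and $\int\varphi\,d\pi<c$ for every invariant distribution $\pi$, then $\max_x\sum_{t<H}Q^t\varphi(x)<cH$ for all large $H$.

(c) For a locally Lipschitz vector field $u$ such that $u$ and $\nabla u$ grow polynomially,
$$\mathrm E[z\cdot u(z)]=\mathrm E[\operatorname{div}u(z)],\qquad\mathrm E[(z\cdot u-\operatorname{div}u)^2]=\mathrm E|u|^2+\mathrm E\operatorname{tr}\big((\nabla u)^2\big).$$

(d) A 1–Lipschitz function of $z$ has variance at most one. If a Borel set has Gaussian measure $\Phi(a)$, its $t$–neighborhood has measure at least $\Phi(a+t)$.

PROOF: For (a) see [10], and for (c) and (d) see [11]. Part (b) is the Krylov–Bogoliubov argument: if it failed, the measures $H^{-1}\sum_{t<H}Q^t(x_H,\cdot)$ for suitable $x_H$ would have an invariant limit point with $\int\varphi\,d\pi\ge c$. □

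LEMMA 2
Fix $n$. Then $D(x)$, and $Q\varphi(x)$ for bounded continuous $\varphi$, are bounded and jointly continuous in $x$ and the norm $N$. If $f=N^2$ is smooth, then $D(x)\to0$ as $|x|\to\infty$.

PROOF: Every point of the first $h$ generations has the form $x+\zeta$. Here $\zeta$ belongs to a finite set $\mathcal Z$ of linear combinations of the $h\lambda$ mutation vectors with deterministic coefficients. For $\zeta\ne0$ the coefficients from the first generation sum to one, so distinct nonzero members of $\mathcal Z$ are not proportional. Hence, of two distinct members, one is a nondegenerate Gaussian vector given the other, and their values $N(x+\zeta)$ differ a.s. Thus all rankings are a.s. unchanged by small changes of $(N,x)$, and dominated convergence applies.

If $f$ is smooth, then $f(x+\zeta)-f(x)=\nabla f(x)\cdot\zeta+O(|\zeta|^2)$, and $|\nabla f(x)|\to\infty$ as $|x|\to\infty$. So the rankings agree with those of a linear function with probability tending to one. □

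## III. Divergence Condition

We first show that linearity in equilibrium determines the fate of every slow rule.

THEOREM 1
Let $f=N^2$ be smooth and $(\varepsilon/2)$–linear in equilibrium. For every rule there is an $\eta_0>0$ such that the following holds for all $\eta\in(0,\eta_0]$ and all $x_0,\sigma_0$.

(a) Almost surely, all limit points of $t^{-1}\ln\sigma_t$ lie in $[(\beta-\varepsilon)\eta,(\beta+\varepsilon)\eta]$.

(b) If $\beta>\varepsilon$, then $\liminf t^{-1}\ln|x_t|\ge(\beta-\varepsilon)\eta>0$ a.s. The same is true of the offspring.

(c) If $\beta<-\varepsilon$, then $(x_t)$ converges a.s. The probability that its limit is the minimizer tends to zero as $\sigma_0/|x_0|\to0$.

PROOF: Add an absorbing point $\infty$ to $\mathbb R^n$ and put $D(\infty)=0$. By Lemmas 2 and 1(b) there is an $H>16h/\varepsilon$ with $\sum_{t<H}Q^tD<\varepsilon H/2$ everywhere. We claim that for small $\eta$ and all $t$

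$$\big|\,\mathrm E[\ln\sigma_{t+H}-\ln\sigma_t\mid\mathcal F_t]-\beta\eta H\,\big|\le\tfrac34\,\varepsilon\eta H. \tag{5}$$

Since $f$ is homogeneous, we may assume $\sigma_t=1$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $x_t$ and the past.

Each $\ln\Gamma_s$ has conditional second moment $O(\eta)$. Hence all step sizes in the period of $H$ generations are $1+o(1)$ with probability $1-o(1)$. The law of $\sigma z$ is continuous in $\sigma$ in total variation. We can therefore couple the run, generation by generation, with the constant chain started at $x_t$, so that all points of the period coincide with probability $1-o(1)$.

For rule (R), the first $h-1$ terms $\chi(O_s)$ differ from $\beta$ by at most $2$ each. In the constant chain, each later term has a mean within $\mathrm ED(x_{s-h+1})$ of $\beta$. The total error is at most $2h+\varepsilon H/2+o(1)$, which proves (5).

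For rules (L) and (S) we show

$$\mathrm E[\ln\Gamma_s\mid\mathcal F_s]=\eta\,\big(\beta+\psi(x_s/\sigma_s)-\psi^*+o(1)\big). \tag{6}$$

Together with the coupling this implies (5). Indeed, $\psi$ is continuous on $\mathbb R^n\cup\{\infty\}$, so $\psi(x/\sigma)\to\psi(x)$ uniformly as $\sigma\to1$.

For (L), equation (6) holds by definition. For (S), Taylor's formula gives

$$\ln\sum_kw_ke^{\tau g_{k:\lambda}}=\tau\sum_kw_kg_{k:\lambda}+\frac{\tau^2}2\Big(\sum_kw_kg_{k:\lambda}^2-\big(\sum_kw_kg_{k:\lambda}\big)^2\Big)+O\big(\tau^3\max_k|g_k|^3\big).$$

The law of $(g_k,e^{\tau g_k}z_k)_k$ tends in total variation to that of $(g_k,z_k)_k$, under which the ranking is independent of the $g_k$. So the large bracket has mean $1-|w|^2+o(1)$.

For the first term let $x=x_s/\sigma_s$. Let $F_\tau$ be the distribution function of $N(x+e^{\tau g}z)$, which tends to $F$ uniformly. Let $\mathcal L(r,\cdot)$ be the density of $e^rz$ relative to $z$. As in (2),

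$$\mathrm E\sum_kw_kg_{k:\lambda}=\lambda\,\mathrm E\big[\Omega(F_\tau(N(x+z)))\,g\,\mathcal L(\tau g,z)\big].$$

As a map into $L^1$, $r\mapsto\mathcal L(r,\cdot)$ has a derivative of constant norm, equal to $|z|^2-n$ at $r=0$. Hence the mean of $\tau^{-1}g\mathcal L(\tau g,z)$ over $g$ tends to $|z|^2-n$ in $L^1$. The last display therefore equals $\tau(\psi(x)+o(1))$, and (6) follows.

The increments of $\ln\sigma_t$ have bounded second moments. Thus (5) and Lemma 1(a) give (a) along the multiples of $H$, and the Borel–Cantelli lemma covers the generations in between.

Given $\mathcal F_t$, the vectors $x_{t+1}/\sigma_t$ and $x_{t,k}/\sigma_t$ have uniformly bounded densities, by the argument used for (1). So a.s. their norms exceed $t^{-2}$ for all large $t$. This proves (b).

Finally let $\beta<-\varepsilon$. By (5) and Lemma 1(a) there is a $c>0$ such that, with probability $1-O(1/a)$, we have $\sigma_{kH}\le\sigma_0e^{a-2ck}$ for all $k$. By Chebyshev's inequality for its logarithm, the path length in period $k$ is at most $\sigma_{kH}e^{a+ck}$ for all $k$, again with probability $1-O(1/a)$. The total path length is then at most $\sigma_0e^{2a}/(1-e^{-c})$. The constants do not depend on the start, and (c) follows. □

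In practice $\tau$ is tied to the dimension. The next result shows that the bound on $\tau$ can be kept while the dimension grows.

THEOREM 2
Let $f$ on $\mathbb R^{n_0}$ be as in Theorem 1, and consider rule (S) with $\beta>\varepsilon$. There is a $\tau_0>0$ with the following property. For every $n>n_0$ and $\tau\in(0,\tau_0]$ there is a $\delta>0$ such that conclusion (b) of Theorem 1 holds, from every start, for the function $f(x)+\delta|x'|^2$ on $\mathbb R^{n_0}\times\mathbb R^{n-n_0}$.

PROOF: Choose $\tau_0$ so that (5) holds on $f$ for $\tau\le\tau_0$. Put $\xi=x/\sigma$ and $\vartheta=2\delta x'/\sigma$. Offspring with normalized steps $(\zeta,\zeta')$ are ranked by

$$f(\xi+\zeta)+\vartheta\cdot\zeta'+\delta|\zeta'|^2 .$$

If $(\Delta,\Delta')$ is the recombined step, the next state is $(\xi+\Delta,\vartheta+2\delta\Delta')/\Gamma$. This defines a kernel $Q_\delta$ and a mean $G_\delta=\mathrm E\ln\Gamma$ for all $\delta\in[0,1]$, including $\delta=0$. Ties have probability zero, and the ranking becomes linear at infinity. As in Lemma 2, both objects are therefore jointly continuous on $[0,1]\times(\mathbb R^n\cup\{\infty\})$.

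Let $\delta=0$. On the closed invariant set $E_0=\{\vartheta=0\}\cup\{\infty\}$, inequality (5) gives $\sum_{t<H}Q_0^tG_0\ge(\beta-\frac34\varepsilon)\eta H$. By compactness there is an $r>0$ such that this sum exceeds $2c:=(\beta-\varepsilon)\eta H$ whenever $|\vartheta|\le r$.

Now $\vartheta_t=\vartheta_0\sigma_0/\sigma_t$. Take $a$ large and suppose $|\vartheta_0|\le re^{-a}$. By Lemma 1(a) and induction on $k$, with probability at least $1/2$ we have $|\vartheta_{kH}|\le re^{-ck}$ for all $k$. The set $\{|\vartheta|\le re^{-a}\}$ can be reached in one generation from any finite state, because all $g_k$ may be large. So from every finite state $\vartheta_{kH}\to0$ with positive probability. A stationary sequence of nonzero vectors cannot do this. Hence every invariant distribution $\pi$ of $Q_0$ is carried by $E_0$ and satisfies $\int G_0\,d\pi>(\beta-\varepsilon)\eta$.

By Lemma 1(b) there is an $H'$ with $\sum_{t<H'}Q_0^tG_0>(\beta-\varepsilon)\eta H'$ everywhere. By continuity the same holds for small $\delta>0$. We conclude as in Theorem 1. □

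## IV. Example

It remains to construct functions that are $\varepsilon$–linear in equilibrium. Let $m$ be a square number and $L$ a multiple of $m$. Write $x=(q,y)$ with $q=(a,q_1,q_2)\in\mathbb R^3$ and $y=(y_1,\dots,y_m)$, where

$$y_i\in\mathbb R^{n_i},\qquad R_i=4^iL^2,\qquad n_i=R_i/\sqrt m .$$

Let $B=\{y:|y_i|\le R_i\text{ for all }i\}$. Let $N_1$ be the norm with unit ball $K=\{y:\operatorname{dist}(y,B)\le m\}$, and put

$$N_0(q)=|a|/L+\max(|q_1|,|q_2|),\qquad N(x)=\max\big(N_0(q),N_1(y)\big). \tag{7}$$

Note that $N_1(y)\le|y|$ and $N(x)\le2|x|$.

The idea is as follows. Mutation pushes each radius $|y_i|$ outwards at a speed of order $1/\sqrt m$, and selection acts only on the blocks that currently determine $N$. The coordinate $a$ moves almost freely. Occasionally it makes $N_0$ dominant, and then all blocks drift outwards unnoticed. While the first block is pulled back the others continue to drift, so the second takes longer, and so on. The $m$ blocks prolong the disturbance by a factor exponential in $\sqrt m$, and the next disturbance arrives long before the repair is complete. This keeps the chain at a high level, where the level sets of $N_1$ are nearly flat. The mechanism resembles a busy period in a priority queue, and the rescaling used below is borrowed from the fluid limits of queueing theory [12].

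LEMMA 3
For every $V\ge2$ there are $m$ and $L$ such that every invariant distribution $\pi$ of the constant chain satisfies $\pi\{N_1(y)\ge V/2\}\ge1-1/V$.

PROOF: Put $\ell_i=|y_i|/R_i$ and $M=\max(|a|/L,\ell_1,\dots,\ell_m)$. We measure time in units of $L^2$ generations, rounded to whole generations. The symbol $o(1)$ refers to $L\to\infty$ with $V$ and $m$ fixed, and is uniform in the state.

*Step 1: Disturbances.* The constants in this step do not depend on $m$ or $L$. The event $\{Y\le v\}$ is the intersection of independent events for $N_0$ and $N_1$. Given the $a$–component $z_a$ of $z$, its probability is a $(2/L)$–Lipschitz function of $z_a$. Thus (2) and Lemma 1(c) give $|\mathrm E\Delta_a|\le C/L$. By (1), $\Delta_a$ has Gaussian tails and a bounded density, so $\mathrm E\Delta_a^2\ge c_1>0$. For a sufficiently large constant $\alpha$ and large $L$ it follows that

$$\mathrm E\cosh\frac{\alpha(a+\Delta_a)}L-\cosh\frac{\alpha a}L\ \ge\ \cosh\frac{\alpha a}L\cdot\Big(\frac{c_1\alpha^2/2-C\alpha}{L^2}-O(L^{-3})\Big)\ \ge\ \frac1{L^2}.$$

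Stop when $|a|\ge(V+3)L$. Steps with $|\Delta_a|>L$ contribute $o(L^{-2})$ per generation to the expected stopped value. So the expected stopping time is at most $2\cosh(\alpha(V+4))$ time units.

Choose $T_0\in(0,1]$ small. By the bound on $\mathrm E\Delta_a$ and Kolmogorov's inequality, $a$ moves by at most $L$ during the following time $T_0$ with probability at least $1/2$. Call an interval of length $T_0$ on which $|a|/L\ge V+2$ a *disturbance*. We have shown that there is an integer $G_0$ such that, from any state, the next $G_0$ time units contain a disturbance with probability at least $1/4$.

*Step 2: Motion of the blocks.* Put

$$c=\sqrt{\lambda!},\qquad s=\frac{|w|^2}{4(V+1)\sqrt m}.$$

Let $r=|y_i|$, let $r'$ be its value one generation later, and let $\bar r=\mathrm E\big|y_i+|w|z\big|$. Lemma 1(d) and (1) yield

$$\bar r^2\ge r^2+|w|^2(n_i-1),\qquad\mathrm E(r'-\bar r)^2\le c^2 .$$

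So $r'-r$ always has mean at least $-c$ and variance at most $c^2$.

Suppose now that $\ell_i\le\min(M,V+1)-L^{-1/2}$. A mutation changes $|a|/L$ and each $\ell_j$ by $O(1/L)$ in mean square, and $N_1(y)\ge\ell_jR_j/(R_j+m)$ for all $j$. Hence with probability $1-o(1)$ every offspring has the following property: if $v$ is its value after block $i$ has been replaced by zero, then its block $i$ has length at most $vR_i$. Such a block does not contribute to the distance from $vB$, so the true value of the offspring is also $v$.

The ranking by these modified values is independent of the mutations of block $i$. Therefore $r'$ coincides, with probability $1-o(1)$, with a variable of mean $\bar r$ and variance at most one. By the Cauchy–Schwarz inequality $\mathrm Er'=\bar r+o(1)$. Since $r\le(V+1)R_i$, we have $\bar r-r\ge2s-o(1)$. Thus $\mathrm E(r'-r)\ge s$ for large $L$.

Fix a time horizon $A$ independent of $L$. Up to time $A$ the martingale part of each $\ell_i$ has variance $O(L^{-2})$. By Kolmogorov's inequality, all these parts stay below $L^{-1/2}$ in modulus with probability $1-o(1)$. On this event, for all $i$ and $0\le t\le t'\le A$,

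$$\ell_i(t')\ge\ell_i(t)-c\,4^{-i}(t'-t)-o(1). \tag{8}$$

If moreover $M\ge l$ on $[t,t']$ for some $l\le V+1$, then

$$\ell_i(t')\ge\min\big(l,\ \ell_i(t)+s\,4^{-i}(t'-t)\big)-o(1). \tag{9}$$

To see (9), sum the drifts from the last generation in $[t,t']$ with $\ell_i>l-L^{-1/2}$, or from $t$ if there is none.

*Step 3: The cascade.* Put

$$T_i=T_0\Big(1+\frac s{2c}\Big)^i,\qquad\gamma_0=1,\qquad\gamma_i=\tfrac12\,s\,4^{-i}T_{i-1}\quad(1\le i\le m).$$

Then $\gamma_i\ge2\gamma_{i+1}$. Let a disturbance begin at time $t_0$, and put $\underline\ell=\min(V,\ell_1(t_0),\dots,\ell_m(t_0))$. We claim that, within the horizon,

$$M\ge\underline\ell+\gamma_i-o(1)\quad\text{on }[t_0,t_0+T_i],\qquad i=0,\dots,m. \tag{10}$$

For $i=0$ this follows from the definition of a disturbance. If it holds for $i$, then (9) gives $\ell_{i+1}(t_0+T_i)\ge\underline\ell+2\gamma_{i+1}-o(1)$. By (8), $\ell_{i+1}$ loses at most $\gamma_{i+1}+o(1)$ until time $t_0+T_{i+1}$. Since $M\ge\ell_{i+1}$, the claim holds for $i+1$.

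Combining (10) for $i=m$ with (9), we obtain for every block $j$

$$\ell_j\ge\underline\ell+\gamma-o(1)\quad\text{on }[t_0+T_0,\,t_0+T_m],\qquad\text{where }\gamma=\tfrac12s\,4^{-m}T_0 . \tag{11}$$

*Step 4: Choice of the parameters.* Let the horizon consist of $W=\lceil V/\gamma\rceil+1$ windows of length $m^2G_0$. The time $T_m$ grows exponentially in $\sqrt m$, and $W=O(4^m\sqrt m)$. So we can fix $m$ such that

$$T_m\ge2m^2G_0,\qquad W\,(3/4)^{m^2}\le1/(2V).$$

By Step 1, every window contains a disturbance with probability at least $1-1/(2V)$. Select one in each window. The start of each selected disturbance but the first, and also the end $A$ of the horizon, lies in the interval (11) of the preceding one. Thus $\underline\ell$ gains $\gamma-o(1)$ per window until it reaches $V$, and $\ell_1(A)\ge V$ for large $L$.

Since $N_1(y)\ge\ell_1/2$, we have $N_1(y)\ge V/2$ at time $A$ with probability at least $1-1/V$, from every start. Integration with respect to $\pi$ completes the proof. □

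The next estimate will show that disturbances are nevertheless rare. Put $J(p)=\omega(p)\Phi'(\Phi^{-1}(p))$, which is positive on $(0,1)$.

LEMMA 4
Let $N\le3|\cdot|$ be any norm. Write $x=(q,y)$ with $q\in\mathbb R^j$, where $y$ may be absent, and suppose $N(-q,y)=N(q,y)$. If $x$ has an invariant distribution and $z$ is independent of $x$, then

$$\mathrm E\big[J(U)\,(q+z_q)\cdot\nabla_qN(x+z)\big]\le C j,$$

where $C$ depends only on $\lambda$.

PROOF: Fix $x$. By convexity and symmetry, $S=(q+z_q)\cdot\nabla_qN(x+z)$ is nonnegative. Polar coordinates show that $F$ has a bounded continuous derivative on $(0,\infty)$. Lemma 1(d) gives $F'\ge\Phi'(\Phi^{-1}(F))/3$. Apply (2), and then Lemma 1(c) to the field $\lambda\Omega(F(Y))(q+z_q)$:

$$\mathrm E[q\cdot\Delta_q]=\lambda\,\mathrm E[\Omega(U)(j-|z_q|^2)]-\mathrm E[\omega(U)F'(Y)S]\le\lambda j-\tfrac13\mathrm E[J(U)S].$$

Put $G(x)=\frac23\mathrm E[J(U)S]$ and $C'=(2\lambda+\lambda!)j$. With (1) we get $\mathrm E|q+\Delta_q|^2\le|q|^2+C'-G(x)$, and hence $\sum_{t<T}Q^tG\le|q|^2+C'T$. For invariant $\pi$ and any $k>0$ this implies

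$$\int\min(G,k)\,d\pi\le\int\min(k,\,C'+|q|^2/T)\,d\pi .$$

Let $T\to\infty$ and then $k\to\infty$. □

We also need a notion of flatness that does not depend on the dimension. This requires care, because $|z|^2-n$ has variance $2n$.

LEMMA 5
Let $d:\mathbb R^n\to\mathbb R$ be smooth and convex, with $|\nabla d|\le1$, with $\operatorname{tr}\nabla^2d\le\kappa$ a.e., and with $|\nabla d|=1$ on $\{d\ge0\}$. Fix $y$ and put $e=\nabla d(y)$.

(a) For $t\ge0$ we have $\mathrm E|d(y+tz)-d(y)-t\,e\cdot z|\le\kappa t^2/2$.

(b) Let $p=P\{d(y+z)\le0\}$ and $\Lambda=\mathrm E[|z|^2-n;\,d(y+z)\le0]$. Then $|\Lambda|\le C(1+\kappa^2)$ with an absolute constant $C$. Moreover $\Lambda-\Theta(p)\to0$ as $\kappa\to0$, uniformly in $n$, $d$ and $y$.

PROOF: The expression inside the modulus in (a) is nonnegative. By Lemma 1(c) its mean has derivative $t\,\mathrm E\operatorname{tr}\nabla^2d(y+tz)\le\kappa t$. This proves (a).

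Put $\nu=\nabla d(y+z)$ and $X=z\cdot\nu$. Since $d$ is convex and $\nabla d$ is $\kappa$–Lipschitz, we have $|\nu-e|^2\le2\kappa\,(d(y+z)-d(y)-e\cdot z)$ [13, Theorem 2.1.5]. So $\mathrm E|\nu-e|^2\le\kappa^2$. The second identity in Lemma 1(c), applied to $\nu-e$, now gives

$$\mathrm E(X-e\cdot z)^2\le9\kappa^2 . \tag{12}$$

Let $\varphi$ be infinitely differentiable and zero on $(-\infty,0]$, with $\varphi'$ of compact support. Abbreviate $d=d(y+z)$. On $\{d>0\}$ we have $|\nu|=1$, hence $\nabla^2d\,\nu=0$ and $\nu\cdot\nabla X=1$ a.e. Lemma 1(c) for the fields $\varphi(d)z$ and $\varphi(d)X\nu$ yields

$$\mathrm E[(|z|^2-n)\varphi(d)]=\mathrm E[\varphi'(d)X]=\mathrm E[\varphi(d)(X^2-1-X\operatorname{div}\nu)].$$

Letting $\varphi$ increase to the indicator of $(0,\infty)$, we obtain

$$\Lambda=-\mathrm E[X^2-1-X\operatorname{div}\nu;\ d>0].$$

With (12) this gives the bound on $|\Lambda|$. It also gives $\Lambda=-\mathrm E[(e\cdot z)^2-1;\,d>0]+o(1)$ as $\kappa\to0$.

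Consider any sequence of instances with $\kappa\to0$ and $p\to p_0$. If $p_0=1$, then $\Lambda\to0=\Theta(1)$. If $p_0<1$, then $|\nu|=1$ with probability bounded away from zero, so $|e|\to1$. By (a), the event $\{d>0\}$ then differs from the half–space $\{e\cdot z>-d(y)\}$ by a set of probability $o(1)$. Hence $\Lambda\to\Theta(p_0)$. □

Lemma 5 applies to every level set $vK$, $v>0$. Let $\rho(y)=\operatorname{dist}(y,vB)$, so that $\rho^2=\sum_i(|y_i|-vR_i)_+^2$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}\nabla^2(\rho^2/2)\le m+\sum_i\frac{n_i}{vR_i}\,(|y_i|-vR_i)_+\le m+\frac\rho v .$$

Define $d_v=\rho-vm$ where $\rho\ge vm/2$, and $d_v=\rho^2/(vm)-3vm/4$ elsewhere. Then $\{d_v\le0\}=vK$, and the trace of $\nabla^2d_v$ is at most $(m+\rho/v)/\max(\rho,vm/2)$. Therefore

$$d_v\text{ satisfies the assumptions of Lemma 5 with }\kappa=3/v. \tag{13}$$

This bound depends neither on $m$ nor on $L$.

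LEMMA 6
Let $\varepsilon>0$. If $V$ is sufficiently large and $m,L$ are chosen by Lemma 3, then the norm (7) is $\varepsilon$–linear in equilibrium.

PROOF: Let $V\to\infty$ along a sequence, and let $x=(q,y)$ have an invariant distribution for the corresponding norm. We show that $\mathrm ED(x)\to0$. Limits of random quantities are in probability. By Lemma 3, $v:=N_1(y)\to\infty$. By convexity $N_1(y+z_y)$ is at least $v$ plus a centered normal variable of variance at most one. Thus $Y\to\infty$ as well.

*Step 1: $N_0$ is rarely relevant.* Let $\mathcal A$ be the event $N_0(q+z_q)>N_1(y+z_y)$. By Euler's identity, Lemma 4 states that $\mathrm E[J(U)Y;\mathcal A]\le3C$. The variable $J(U)$ is positive and has a fixed law, so $P(\mathcal A)\to0$. On the other hand,

$$P(\mathcal A\mid x)\ge P\{N_0(q+z_q)>v\mid x\}\cdot P\{N_1(y+z_y)\le v\mid x\}.$$

The second factor tends to $1/2$ by (13) and Lemma 5(a). The first is at least $1-\Phi\big((v-N_0(q))_+\big)$, because $N_0$ has a subgradient of length at least one at $q$. Consequently,

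$$v-N_0(q)\to\infty . \tag{14}$$

*Step 2: Rankings.* Let $e$ be the outer unit normal of $vK$ at $y$. Fix $t\ne0$, put $v'=N_1(y+te)\ge v-|t|$, and let $e'$ be the outer unit normal of $v'K$ at $y+te$. The two bodies are nested. The smaller contains a ball of radius $(v-|t|)m$ that touches its boundary at the marked point, and the larger lies in its own tangent half–space. This gives $(v-|t|)\,m\,(1-e\cdot e')\le|t|$, so $|e'-e|\to0$.

We have $d_{v'}(y+te)=0$ and $\nabla d_{v'}(y+te)=e'$. By (13) it follows that $d_{v'}(y)\to-t$ and $|\nabla d_{v'}(y)-e|\to0$. Let $\zeta$ belong to the set $\mathcal Z$ from the proof of Lemma 2. By Lemma 5(a), with probability tending to one,

$$N_1(y+\zeta_y)\le v'\iff e\cdot\zeta_y\le t .$$

The numbers $e\cdot\zeta_y$ for $\zeta\in\mathcal Z$ are a.s. distinct and have a fixed joint law. A fixed finite set of values $t\ne0$ therefore separates them with probability as close to one as we wish. Hence $N_1$ orders the points $y+\zeta_y$ as the linear function with gradient $e$ does, with probability tending to one. By (14) and convexity of $N_1$, we also have $N(x+\zeta)=N_1(y+\zeta_y)$ for all $\zeta\in\mathcal Z$ with probability tending to one. On these events the first $h$ generations coincide with those on the linear function. So the second term of $D$ tends to zero in mean.

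*Step 3: Lengths.* For given $x$ and a level $l>0$ put

$$F_0(l)=P\{N_0(q+z_q)\le l\},\qquad\Lambda_0(l)=\mathrm E[|z_q|^2-3;\,N_0(q+z_q)\le l].$$

Define $F_1$ and $\Lambda_1$ likewise from $N_1$ and $z_y$. By independence, (2) and (3),

$$\psi(x)-\psi^*=\mathrm E\Big[\omega(U)\,\big(\Lambda_0F_1+F_0\Lambda_1-\Theta(F_0F_1)\big)(Y)\ \Big|\ x\Big]. \tag{15}$$

The Cauchy–Schwarz inequality gives $|\Lambda_0|\le\sqrt{6(1-F_0)}$. The coordinates $q_1,q_2$ ensure $F_0(l)\le\min(1,l^2)$. By (13) and Lemma 5(b), $|\Lambda_1(l)|\le C(1+9/l^2)$. Hence the integrand in (15) is bounded by a constant that depends only on $\lambda$.

By (14), $Y-N_0(q)\to\infty$, so $F_0(Y)\to1$ and $\Lambda_0(Y)\to0$. By Lemma 5(b), $\Lambda_1(Y)-\Theta(F_1(Y))\to0$. The integrand thus tends to zero, and $\mathrm E|\psi(x)-\psi^*|\to0$. □

Finally, we make the example smooth and strongly convex.

THEOREM 3
For all $\lambda$, $w$ and $h$ as in section II and every $\varepsilon>0$, there are a dimension $n$ and a smooth strongly convex function on $\mathbb R^n$ that is the square of a norm and is $\varepsilon$–linear in equilibrium.

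PROOF: Fix $N$ by Lemma 6. For $\delta\in(0,1]$ put

$$f_\delta(x)=\min_\xi\big\{N(\xi)^2+|x-\xi|^2/\delta\big\}+\delta|x|^2 .$$

The first term is a Moreau envelope, so it is smooth and convex and tends to $N^2$ as $\delta\to0$ [14]. Thus $f_\delta$ is smooth, strongly convex, even and homogeneous of degree two. Hence $N_\delta=\sqrt{f_\delta}$ is a norm. It satisfies $N_\delta\le3|\cdot|$ and tends to $N$ locally uniformly.

Suppose that along a sequence $\delta\to0$ there are invariant distributions $\pi_\delta$ for $N_\delta$ with $\int D_\delta\,d\pi_\delta\ge\varepsilon$. Lemma 4 with $q=x$ gives $\mathrm E[J(U)Y]\le Cn$. By convexity the median of $Y$ is at least $N_\delta(x)$, so

$$\int N_\delta\,d\pi_\delta\cdot\int_{1/2}^1J(p)\,dp\le Cn .$$

The $\pi_\delta$ are therefore tight. By Lemma 2, any limit point $\pi$ is invariant for $N$ and has $\int D\,d\pi\ge\varepsilon$. This contradicts the choice of $N$. So $f_\delta$ has the required property for all small $\delta$. □

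COROLLARY 1

(a) For every rule of Definition 1 with $\beta\ne0$ there is a smooth strongly convex function on which the strategy fails for all sufficiently small learning rates. If $\beta>0$, the distance to the minimizer grows geometrically, a.s. and from every start. If $\beta<0$, the strategy converges to a non–optimal point with probability tending to one as $\sigma_0/|x_0|\to0$.

(b) Let $\lambda\ge3$ and $w_k=0$ for all $k>\lambda/2$. Let $\tau_n>0$ tend to zero, for example $\tau_n=1/\sqrt n$. For every sufficiently large $n$ there is a smooth strongly convex function on $\mathbb R^n$ on which the self–adaptive strategy with $\tau=\tau_n$ and $b=0$ diverges geometrically, a.s. and from every start.

PROOF: Choose $\varepsilon\in(0,|\beta|)$ and apply Theorem 3 with $\varepsilon/2$. Part (a) follows from Theorem 1. Part (b) follows from (4) and Theorem 2. □

## V. Discussion

The convergence theorem for elitist strategies in [1] has no non–elitist counterpart with a fixed population size and a slow, non–neutral rule of the families considered here. For a given population, memory and $\varepsilon$, a single function defeats all rules with $|\beta|>\varepsilon$, each at sufficiently small learning rates. On this function $\ln\sigma_t$ changes at almost the same rate as on a linear function. Stronger damping does not help, and neither does any target success rate below $1/2$.

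Recording the best solution does not help either. By Theorem 1(b) only finitely many samples fall into any bounded set. So for $x_0\ne0$ the best value found stays a.s. above the minimum.

The functions constructed here are continuously differentiable and scaling–invariant. For the xNES rule, the rate whose existence is proved in [8] can therefore be a rate of divergence, even under strong convexity and arbitrarily strong damping. Any general convergence theorem for self–adaptation, as envisaged in [2], must restrict the function beyond smoothness and strong convexity, or must let more than a small learning rate depend on the problem.

The results have clear limits. The dimension and the condition number of the example are enormous, and we have not estimated them or the threshold $\eta_0$. Nothing is claimed about typical problems. The function in Corollary 1(b) depends on $n$ and $\tau_n$. Rules with $\beta=0$, large learning rates, cumulation paths and covariance matrix adaptation are not treated. Nor is a population that grows with the dimension. It remains open which growth of $\lambda$ with $n$, if any, restores convergence on all smooth strongly convex functions.

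## References

[1] Y. Akimoto, A. Auger, T. Glasmachers, and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32(2):1402–1429, 2022.

[2] G. Rudolph. Convergence of non–elitist strategies. In *Proceedings of the First IEEE Conference on Evolutionary Computation*, pages 63–66, 1994.

[3] H.-P. Schwefel. *Numerische Optimierung von Computer-Modellen mittels der Evolutionsstrategie.* Birkhäuser, Basel, 1977.

[4] H.-G. Beyer. Toward a theory of evolution strategies: Self-adaptation. *Evolutionary Computation*, 3(3):311–347, 1995.

[5] M.A. Semenov and D.A. Terkel. Analysis of convergence of an evolutionary algorithm with self-adaptation using a stochastic Lyapunov function. *Evolutionary Computation*, 11(4):363–379, 2003.

[6] A. Auger. Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains. *Theoretical Computer Science*, 334:35–69, 2005.

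[7] N. Hansen. An analysis of mutative $\sigma$-self-adaptation on linear fitness functions. *Evolutionary Computation*, 14(3):255–275, 2006.

[8] C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 86:163–203, 2023.

[9] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[10] Y.S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11:107–111, 1960.

[11] V.I. Bogachev. *Gaussian Measures.* American Mathematical Society, Providence, 1998.

[12] J.G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability*, 5(1):49–77, 1995.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

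[14] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, chapter 12. Springer, New York, 2011.
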